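# The Size of Semidefinite Relaxations for Nonconvex Quadratic Programming Problems with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $QP^C$ be the convex hull of the points $(x,xx^T)$ with $x\in[0,1]^n$. We estimate the smallest size of a semidefinite relaxation that lies within $\epsilon$ of $QP^C$. The relaxation may use arbitrary auxiliary variables, but it does not depend on the objective function. For large $n$ and $\ln(1/\epsilon)\ge n^2$, the smallest size is $(\ln(1/\epsilon))^{\Theta(n)}$. The upper bound is attained by subdividing the box and using the basic semidefinite relaxation on each piece. The main result is the lower bound, which is nontrivial for every $n\ge64$ once $\epsilon$ is small, and which also applies to the completely positive cone. In particular, an accuracy of $n^2$ bits requires size $n^{\Omega(n)}$, whereas the zero-one problem has an exact formulation of size $2^n$.

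## 1 Introduction

This article is concerned with the problem

$$(1.1)\qquad (P)\left|\begin{array}{ll}\text{Minimize} & f(x)=x^TQx+c^Tx\\ \text{Subject to} & x\in[0,1]^n,\end{array}\right.$$

in which the symmetric matrix $Q$ may be indefinite. Introduce a symmetric matrix $Y=(y_{ij})$ in place of $xx^T$. Then $(P)$ becomes the minimization of the linear function $f_L(x,Y)=\sum_{i,j}Q_{ij}y_{ij}+c^Tx$ over

$$(1.2)\qquad QP^C=\mathrm{conv}\{(x,xx^T)\mid x\in[0,1]^n\}.$$

Yajima and Fujie [20] studied $QP^C$ as a continuous counterpart of Padberg's Boolean quadric polytope $BQP$ [17]. They proved that the clique and cut inequalities of $BQP$ remain valid for it. Their algorithm combines these inequalities with cuts derived from

$$(1.3)\qquad \begin{bmatrix}1&x^T\\ x&Y\end{bmatrix}\succeq0$$

and with subdivision of the box. Burer and Letchford [6] later showed that every valid inequality of $BQP$ carries over. These results lead to the question of how well $QP^C$ can be described by linear and semidefinite constraints of any kind.

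Exact descriptions are known in special cases. Anstreicher and Burer [1] give semidefinite representations for $n\le3$; see also Anstreicher and Puges [2]. Dey and Khajavirad [8] and Khajavirad [13] give representations for certain sparsity patterns. In the other direction, Bodirsky, Kummer and Thom [4], building on Scheiderer [18], prove that the copositive cone of order $n\ge5$ has no semidefinite representation. By duality, $QP^C$ has none for $n\ge5$.

Approximate descriptions are less well understood. The result of [4] is qualitative. The standard error bounds for sum-of-squares hierarchies, such as that of Laurent and Slot [14], give size polynomial in $1/\epsilon$ for fixed $n$. Lee, Raghavendra and Steurer [15] prove a superpolynomial lower bound for $BQP$, which is a projection of $QP^C$. However, $BQP$ has only $2^n$ vertices, so no bound obtained from this projection can exceed $2^n$ or tend to infinity as $\epsilon\to0$.

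We say that a set has a *semidefinite representation of size* $m$ if it is an affine image of the intersection of an affine subspace with the cone of $m\times m$ positive semidefinite matrices. A linear inequality counts as a diagonal block of order one. An *$\epsilon$-relaxation* is a set containing $QP^C$, each point of which differs from some point of $QP^C$ by at most $\epsilon$ in every coordinate. Let $m(n,\epsilon)$ be the least size of a semidefinite representation of an $\epsilon$-relaxation.

We will prove that there is an absolute constant $c_0>0$ such that, for $n\ge64$, $0<\epsilon\le1/10$ and $L=\ln(1/\epsilon)$,

$$(1.4)\qquad \left(\frac{c_0L}{n\ln L}\right)^{\lfloor n/32\rfloor-1}\le\ m(n,\epsilon)\ \le\ (2n+1)\Big(4+2\sqrt n\,(L+\ln n)\Big)^n .$$

Thus $m(n,\epsilon)=L^{\Theta(n)}$ for large $n$ and $L\ge n^2$. The upper bound uses only subdivision, (1.3), and one linear inequality per variable on each piece. In this range of accuracy, that combination is therefore optimal among all semidefinite relaxations, up to a constant factor in the exponent.

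The lower bound also separates the continuous problem from the zero-one problem. All the inequalities of $BQP$ together add at most $2^n$ to the size of a relaxation, while $m(n,2^{-n^2})=n^{\Theta(n)}$.

The proof has three parts. We first construct valid inequalities whose values at suitable points encode equality tests between two lists of exponents. We then show that a small relaxation provides certificates for these inequalities with approximately linear square roots. Finally, we assemble the square roots into a nearly block diagonal matrix and estimate its rank in two ways.

Passing from a representation to local sums of squares is Scheiderer's idea [18]. His argument uses generic smoothness. To obtain polynomial bounds we use instead the classical smoothing property of the Radon transform [16], applied to one block of variables at a time. Composition with a gadget is central in [15], and inner products in fixed dimension serve as gadgets in Hatami, Hosseini and Lovett [11].

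Section 2 collects known facts. Section 3 introduces the valid inequalities, and Section 4 linearizes their certificates. The two bounds in (1.4) are proved in Section 5.

## 2 Basic Results and Notation

We write $\mathcal S^m_+$ for the cone of $m\times m$ positive semidefinite matrices and put $A\bullet B=\mathrm{tr}(A^TB)$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the cardinality of a set. For $f$ as in (1.1), let

$$\|f\|=\sum_{i,j}|Q_{ij}|+\sum_i|c_i|.$$

By the separation theorem, a set $\mathcal R\supseteq QP^C$ is an $\epsilon$-relaxation if and only if

$$(2.5)\qquad \inf_{\mathcal R}f_L\ \ge\ \min_{[0,1]^n}f-\epsilon\|f\|\qquad\text{for all }f.$$

A quadratic form is *copositive* if it is nonnegative for all $x\ge0$. As in [20], we put $V_S(x)=\sum_{i\in S}x_i$. We let $\Omega$ be the closed unit ball of $R^7$, and $\mathbb S$ its boundary sphere with the uniform probability measure.

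The first lemma is the easy direction of the factorization theorem of Gouveia, Parrilo and Thomas [9].

**Lemma 2.1** *Let a nonempty set $\mathcal R$ have a semidefinite representation of size $m$. One can assign a matrix $B(p)\in\mathcal S_+^{m+1}$ to each $p\in\mathcal R$, and a matrix $A(\ell)\in\mathcal S_+^{m+1}$ to each affine function $\ell$ that is nonnegative on $\mathcal R$, so that $A(\ell)\bullet B(p)=\ell(p)$.*

**Proof** Write $\mathcal R=\pi(\mathcal S^m_+\cap\mathcal L)$. After passing to the smallest face of $\mathcal S^m_+$ containing $\mathcal S^m_+\cap\mathcal L$, we may assume that $\mathcal L$ contains a positive definite matrix. Strong duality gives $A\succeq0$ and $a_0\ge0$ with $\ell(\pi(X))=A\bullet X+a_0$ on $\mathcal L$. Take $A(\ell)=\mathrm{diag}(A,a_0)$ and $B(p)=\mathrm{diag}(X,1)$, where $X$ is any feasible preimage of $p$. Pad with zeros if necessary. □

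Calderón [7] proved that a nonnegative biquadratic form on $R^2\times R^M$ is a sum of squares of bilinear forms. We use his theorem in the following form, where $e(\eta)=(1,\eta)^T$.

**Lemma 2.2** *Let $T(\eta)$ be a real symmetric $M\times M$ matrix polynomial of degree at most two, with $T(\eta)\succeq0$ for all real $\eta$. Then there is $A'\in\mathcal S^{2M}_+$ such that*

$$(2.6)\qquad T(\eta)=(e(\eta)\otimes I)^TA'\,(e(\eta)\otimes I).$$

The next lemma is a special case of the decomposition of Sturm and Zhang [19].

**Lemma 2.3** *If $W\succeq ww^T$, then $(w,W)$ is a convex combination of points $(p,pp^T)$ with $|p|^2=\mathrm{tr}\,W$.*

**Proof** The matrix $W-ww^T$ is a convex combination of matrices $vv^T$ of the same trace. We may therefore assume $W=ww^T+vv^T$ with $v\neq0$. The equation $|w+\tau v|^2=\mathrm{tr}\,W$ has two real roots with product $-1$. The distribution on these roots with mean zero has variance one. Hence $p=w+\tau v$ has first and second moments $w$ and $W$. □

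Finally, the Cauchy–Schwarz inequality applied to singular values shows that every real square matrix $W$ satisfies

$$(2.7)\qquad (\mathrm{tr}\,W)^2\le \mathrm{rank}(W)\,|W|^2 .$$

## 3 Valid Inequalities

Let $k\ge2$ and $r=4k$. We write $z\in R^r$ as $(u,v,u',v')$, with four parts in $R^k$. Its coordinates form $2k$ pairs $(u_j,v_j)$ and $(u'_j,v'_j)$. Let $\Pi$ be the set of the corresponding index pairs $\{i,i'\}$. We call $z$ *complementary* if $z_iz_{i'}=0$ for all $\{i,i'\}\in\Pi$.

We regard $(u,v)$ as a flow through a chain of $k$ nodes. At node $j$, the amount $u_j$ passes on and the amount $v_j$ leaves the chain. The inflow and the conservation errors are

$$\xi=u_1+v_1,\qquad \rho_j=u_{j-1}-u_j-v_j\quad(j=2,\ldots,k).$$

Define $\xi'$ and $\rho_j'$ in the same way for the second chain. For $0<\theta\le1$, put $\nu=\theta/(44k)$ and

$$(3.8)\qquad H(z)=\nu\Big\{(\xi-\xi')^2+4u_ku_k'+\theta(\xi^2+\xi'^2)+\frac{6k}{\theta}\sum_{j=2}^k(\rho_j^2+\rho_j'^2)\Big\}.$$

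The first two terms have the sign pattern of the standard partial matrix on a four-cycle that has no positive semidefinite completion [10].

**Lemma 3.4** *For every $z\in R^r$, we have $|H(z)|\le|z|^2$ and*

$$(3.9)\qquad H(z)+2\sum_{\{i,i'\}\in\Pi}|z_iz_{i'}|\ \ge\ 0.$$

**Proof** The four terms in braces are bounded in absolute value by $4|z|^2$, $2|z|^2$, $2|z|^2$ and $(36k/\theta)|z|^2$. This proves the first assertion.

Suppose that $z$ is complementary. If $v=0$, then $u_k=\xi-\sum_j\rho_j$. Otherwise, let $j$ be the last index with $v_j\ne0$. Then $u_j=0$, and $u_k=-\sum_{l>j}\rho_l$. In both cases

$$u_k=\sigma\xi+d,\qquad \sigma\in\{0,1\},\qquad d^2\le k\sum_j\rho_j^2 .$$

Write $u_k'=\sigma'\xi'+d'$ likewise. The expression $(\xi-\xi')^2+4\sigma\sigma'\xi\xi'$ is a square, and

$$4|\xi d'|+4|\xi'd|+4|dd'|\ \le\ \theta(\xi^2+\xi'^2)+\frac6\theta(d^2+d'^2).$$

Hence $H(z)\ge0$.

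For general $z$ we use randomized rounding. Consider a pair with $h=|z_i|+|z_{i'}|>0$. Replace it by $(h\,\mathrm{sign}\,z_i,\,0)$ with probability $|z_i|/h$, and by $(0,\,h\,\mathrm{sign}\,z_{i'})$ otherwise. The resulting vector $\tilde z$ is complementary, has mean $z$, and satisfies $\mathbb E|\tilde z-z|^2=2\sum_\Pi|z_iz_{i'}|$. Therefore

$$0\le\mathbb EH(\tilde z)=H(z)+\mathbb EH(\tilde z-z)\le H(z)+2\sum_\Pi|z_iz_{i'}|.\qquad\square$$

Now let $n\ge32k$. Choose disjoint sets $S_1,\ldots,S_r\subseteq\{1,\ldots,n\}$ of eight indices each. Denote the variables in $S_i$ by $x_{i0},\ldots,x_{i7}$, and put

$$w_i(x)=(x_{i1}-x_{i0},\ldots,x_{i7}-x_{i0})^T\in R^7 .$$

**Theorem 3.5 (Chain Type Inequality)** *For any $\mu_1,\ldots,\mu_r>0$ and $a_1,\ldots,a_r\in\Omega$, the quadratic form*

$$(3.10)\qquad g(x)=H\big(\mu_1a_1^Tw_1(x),\ldots,\mu_ra_r^Tw_r(x)\big)+18\sum_{\{i,i'\}\in\Pi}\mu_i\mu_{i'}V_{S_i}(x)V_{S_{i'}}(x)$$

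*is copositive, so that $g_L\ge0$ is valid for $QP^C$. Moreover, $\|g\|\le3000k^2\max_i\mu_i^2$.*

**Proof** For $x\ge0$ we have $|a_i^Tw_i(x)|\le3V_{S_i}(x)$, so copositivity follows from (3.9). The coefficients of $a_i^Tw_i(x)$ have absolute sum at most $2\sqrt7<6$, and the matrix of $H$ has entries in $[-1,1]$. Thus $\|g\|\le(36r^2+18\cdot64\cdot2k)\max_i\mu_i^2$, which gives the last assertion. □

## 4 Linearization of Certificates

The matrices supplied by Lemma 2.1 may depend on the parameters $a_i$ in an arbitrary way. In this section we replace them by matrices with a simple dependence.

Fix a partition of $R^7$ into congruent axis-parallel cubes. A function of several vectors in $\Omega$ or $\mathbb S$ is a *step function* if it depends only on the cubes containing its arguments. None of the constants below depends on the size of the cubes.

For a matrix-valued step function $A$ on $\Omega$ and for $b\in\mathbb S$, define

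$$\overline A_b(\eta)=\frac1\omega\int_{\{a\in\Omega\,\mid\,a^Tb=\eta\}}A(a)\,da,$$

where $\omega$ is the volume of the six-dimensional unit ball. For $|\eta|<1$, this is $(1-\eta^2)^3$ times the mean of $A$ over the slice.

**Lemma 4.6** *There is an absolute constant $C_0\ge1$ with the following property. Let $A:\Omega\to\mathcal S^M_+$ be a step function, and let $K\ge1$ and $0<\delta<1$. Then there are a convex combination $\widetilde A$ of values of $A$ and a Borel set of "good" vectors $b\in\mathbb S$, of probability at least $1-C_0M/K$, such that the following holds. For each good $b$, some $A'\in\mathcal S_+^{2M}$ defines by (2.6) a polynomial $T$ with*

$$(4.11)\qquad \overline A_b(\eta)\ \preceq\ T(\eta)\ \preceq\ \overline A_b(\eta)+\eta^2\Big(\delta^{-2}\,\overline A_b(0)+2K\delta^{1/4}\widetilde A\Big)\qquad(|\eta|\le\delta).$$

**Proof** We first rescale, in the spirit of [5]. The case $A=0$ is trivial. Otherwise, restrict to the sum of the ranges of the values of $A$, and let $\widetilde A$ maximize the determinant over the convex hull of these values. The first order optimality condition gives $\mathrm{tr}(\widetilde A^{-1}A(a))\le M$ for all $a$. The statement is invariant under congruence, so we may assume $\widetilde A=I$. Then $|A(a)|\le M$.

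Let $\widehat A(\zeta)=\int_\Omega A(a)\exp(-\mathrm i\,a^T\zeta)\,da$. We have $|\widehat A|=O(M)$, and Plancherel's theorem gives $\int|\widehat A|^2=O(M^2)$. Put

$$J(b)=\int_{-\infty}^\infty|\tau|^{9/4}\,|\widehat A(\tau b)|\,d\tau .$$

In polar coordinates, the mean of $J$ over $\mathbb S$ is a constant multiple of

$$\int_{R^7}|\zeta|^{-15/4}\,|\widehat A(\zeta)|\,d\zeta .$$

The function $|\zeta|^{-15/4}$ is integrable inside the unit ball and square integrable outside it. Hence the mean of $J$ is at most $C_0M$. Call $b$ good if $J(b)\le K$ and $b$ is not parallel to a coordinate axis. Markov's inequality gives the stated probability.

Let $b$ be good. No facet of a cube is orthogonal to $b$, so $\overline A_b$ is continuous. Its Fourier transform is $\widehat A(\tau b)/\omega$, which is integrable. Thus

$$\overline A_b(\eta)=\frac1{2\pi\omega}\int_{-\infty}^\infty\widehat A(\tau b)\exp(\mathrm i\tau\eta)\,d\tau\qquad\text{for all }\eta.$$

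This function is twice differentiable. Let $T_2$ be its second order Taylor polynomial at zero. Since $|\exp(\mathrm i\phi)-1-\mathrm i\phi+\phi^2/2|\le|\phi|^{9/4}$ for real $\phi$, we obtain

$$|\overline A_b(\eta)-T_2(\eta)|\le K|\eta|^{9/4}.$$

Put $G(\eta)=T_2(\eta)+K\delta^{1/4}\eta^2I=G_0+\eta G_1+\eta^2G_2$. Then $G_0=\overline A_b(0)\succeq0$, and

$$0\preceq\overline A_b(\eta)\preceq G(\eta)\preceq\overline A_b(\eta)+2K\delta^{1/4}\eta^2I\qquad(|\eta|\le\delta).$$

Consequently $T(\eta)=G(\eta)+\eta^2\delta^{-2}G_0$ satisfies (4.11), and it is positive semidefinite for $|\eta|\le\delta$. For $|\eta|>\delta$,

$$\eta^{-2}T(\eta)=\eta^{-2}G_0+\big(\delta^{-2}G_0+\eta^{-1}G_1+G_2\big).$$

The matrix in parentheses is a convex combination of $\delta^{-2}G(\delta)$ and $\delta^{-2}G(-\delta)$. Hence $T(\eta)\succeq0$ on the whole line, and Lemma 2.2 supplies $A'$. □

The matrix $A'$ is constructed from $A$ and $b$ alone. This allows us to apply the lemma repeatedly, with a new random direction each time.

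Let $\mathcal I$ be a finite set, let $Z>1$, and let $D_i(\alpha,\beta)>0$ be given for $i=1,\ldots,r$ and $\alpha,\beta\in\mathcal I$. A coordinate $z_i$ is *admissible* for $(\alpha,\beta)$ if

$$z_i=0,\qquad\text{or}\qquad |z_i|\le1\ \text{ and }\ D_i(\alpha,\beta)\ge Z.$$

A vector is admissible if all its coordinates are.

**Theorem 4.7** *There is an absolute constant $C_1\ge1$ with the following property. Let $H$ be any quadratic form on $R^r$ with $|H(z)|\le|z|^2$. Let $0<\gamma<1$ and $Z\ge(2^rM/\gamma)^{C_1}$. Suppose that step functions $A(\alpha,\cdot):\Omega^r\to\mathcal S_+^M$ and $B(\beta,\cdot):\mathbb S^r\to\mathcal S_+^M$ satisfy*

$$(4.12)\qquad |A(\alpha,a)\bullet B(\beta,b)-H(z)|\le Z^{-1/2},\qquad\text{where } z_i=D_i(\alpha,\beta)\,a_i^Tb_i,$$

*for all $\alpha,\beta,a,b$. Let $z^*$ be admissible for every pair $(\alpha,\alpha)$. Then there are matrices $E_i(\alpha)$ with $M$ columns and $M\times M$ matrices $C(\beta)$ such that*

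$$(4.13)\qquad U_{\alpha\beta}(z)=\sum_{i=1}^r\frac{z_i}{D_i(\alpha,\beta)}\,E_i(\alpha)\,C(\beta)$$

*satisfies*

$$(4.14)\qquad |U_{\alpha\beta}(z)|^2\le2H(z)+\gamma\quad\text{whenever $z$ is admissible for }(\alpha,\beta),$$

$$(4.15)\qquad \frac1{|\mathcal I|}\sum_{\alpha\in\mathcal I}|U_{\alpha\alpha}(z^*)|^2\ \ge\ \frac14H(z^*)-\gamma .$$

**Proof** Put

$$\lambda=2^{-r}\sqrt{\gamma/10},\qquad K=4rC_02^rM,\qquad \delta=Z^{-1/2},\qquad \kappa=10KZ^{-1/8}.$$

For a sufficiently large absolute constant $C_1$ we have

$$(4.16)\qquad (r+1)^2\kappa\le\lambda^4,\qquad 3Z^{-2}\le\frac1{4r}.$$

*The induction statement.* For $j=0,\ldots,r$ we will fix vectors $b_1,\ldots,b_j$ and construct step functions

$$A_j(\alpha,a_{j+1},\ldots,a_r)\in\mathcal S_+^{2^jM},$$

starting from $A_0=A$. They will not depend on $\beta$ or on $b_{j+1},\ldots,b_r$. For real $\eta_1,\ldots,\eta_j$, put

$$X_j=e(\eta_j)e(\eta_j)^T\otimes\cdots\otimes e(\eta_1)e(\eta_1)^T\otimes B(\beta,b),\qquad F_j=A_j\bullet X_j\ \ge0 .$$

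For $l>j$ let $\eta_l=a_l^Tb_l$, and for all $l$ let $z_l=D_l(\alpha,\beta)\eta_l$. The first property to be maintained is

$$(4.17)\qquad F_j\le H(z)+(j+1)\kappa\,(1+|z|^2)\quad\text{whenever } z_1,\ldots,z_j\text{ are admissible}.$$

No restriction is placed on $a_l\in\Omega$ and $b_l\in\mathbb S$ for $l>j$.

For the second property, take $\beta=\alpha$ uniformly from $\mathcal I$, and prescribe $\eta_l=\lambda z_l^*/D_l(\alpha,\alpha)$ for all $l$. Independently for each $l>j$, take $b_l$ uniformly from $\mathbb S$, and then take $a_l$ uniformly from the slice $\{a\in\Omega\mid a^Tb_l=\eta_l\}$. Let $\Psi_j$ be the expectation of $F_j$ in this experiment, and put $h=H(\lambda z^*)$. We will maintain

$$(4.18)\qquad \Psi_j\ \ge\ h-\kappa-\frac j{2r}(h+\lambda^4).$$

By (4.16) and (4.17), we have $0\le F_j\le h+\lambda^4$ throughout the experiment. Both properties hold for $j=0$ by (4.12).

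*Construction of $A_j$.* For each $\alpha$ and each choice of cubes for $a_{j+1},\ldots,a_r$, apply Lemma 4.6 to $A_{j-1}$ as a function of $a_j$. In the experiment defining $\Psi_{j-1}$, the vector $b_j$ is independent of $(\alpha,a_{j+1},\ldots,a_r)$. It therefore fails to be good with probability at most $1/(4r)$. Hence we can fix a value of $b_j$ for which

$$\mathbb E\big[F_{j-1}\cdot\mathbf 1\{b_j\text{ is good}\}\ \big|\ b_j\big]\ \ge\ \Psi_{j-1}-\frac{h+\lambda^4}{4r}.$$

Let $A_j$ be the matrix $A'$ of Lemma 4.6 wherever this $b_j$ is good, and let $A_j=0$ elsewhere. In the good case, $F_j=T(\eta_j)\bullet X_{j-1}$.

If $z_j$ is admissible, then $|\eta_j|\le1/Z\le\delta$. So in the good case the left inequality of (4.11) shows that $F_j$ is at least $1-3Z^{-2}$ times the mean of $F_{j-1}$ over the slice $a_j^Tb_j=\eta_j$. Together with (4.16), this proves (4.18).

To prove (4.17), put $\Phi=1+|z|^2$ and $D=D_j(\alpha,\beta)$. The vector $z$ is constant on the slice, so the induction hypothesis gives

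$$0\le\overline A_{b_j}(\eta_j)\bullet X_{j-1}\le H(z)+j\kappa\Phi .$$

This settles the case $A_j=0$. It also settles the case $z_j=0$, since $T(0)=\overline A_{b_j}(0)$.

In the remaining case, $D\ge Z$ and $|\eta_j|\le1/D$. The induction hypothesis bounds $F_{j-1}$ by $2(1+|z|^2)$, and changing $a_j$ moves only $z_j$, within $[-D,D]$. Therefore

$$\overline A_{b_j}(0)\bullet X_{j-1}\le2\Phi,\qquad \widetilde A\bullet X_{j-1}\le2(\Phi+D^2)\le4D^2\Phi .$$

The last term of (4.11) thus contributes at most

$$D^{-2}\big(2\delta^{-2}\Phi+8K\delta^{1/4}D^2\Phi\big)\le\big(2Z^{-1}+8KZ^{-1/8}\big)\Phi\le\kappa\Phi .$$

This proves (4.17) and completes the induction.

*The linear part.* All of $b$ is now fixed. Put $C(\beta)=B(\beta,b)^{1/2}$. Split $A_r(\alpha)^{1/2}$ into $2^r$ blocks $E_J(\alpha)$ of $M$ columns each, indexed by $J\subseteq\{1,\ldots,r\}$ according to the Kronecker product. Then $F_r=|P_{\alpha\beta}(z)|^2$, where

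$$P_{\alpha\beta}(z)=\sum_JP_J\prod_{i\in J}z_i,\qquad P_J=\frac{E_J(\alpha)C(\beta)}{\prod_{i\in J}D_i(\alpha,\beta)} .$$

By (4.16)–(4.18), for admissible $z$ we have

$$(4.19)\qquad |P_{\alpha\beta}(z)|^2\le H(z)+\lambda^4,\qquad \frac1{|\mathcal I|}\sum_\alpha|P_{\alpha\alpha}(\lambda z^*)|^2\ge\frac{\lambda^2}2H(z^*)-\lambda^4 .$$

Let $U_{\alpha\beta}$ be the part of $P_{\alpha\beta}$ of degree one. It has the form (4.13).

Fix $(\alpha,\beta)$, and let $J_0=\{i\mid D_i(\alpha,\beta)\ge Z\}$. Average the first inequality of (4.19) over the vectors with entries $\pm1$ on $J_0$ and zero elsewhere. This gives $\sum_{J\subseteq J_0}|P_J|^2\le r+1\le2^r$, and hence $\sum_{J\subseteq J_0}|P_J|\le2^r$. Taking $z=0$ gives $|P_\emptyset|\le\lambda^2$. Therefore, for admissible $z$,

$$\big|U_{\alpha\beta}(z)-\lambda^{-1}P_{\alpha\beta}(\lambda z)\big|\le\lambda+2^r\lambda\le2^{r+1}\lambda .$$

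Now apply (4.19) and the inequality $|G+G'|^2\le2|G|^2+2|G'|^2$. Since $\gamma=10\cdot4^r\lambda^2$, we obtain (4.14) and (4.15). □

## 5 Size of Relaxations

Section 5.1 proves the lower bound. Section 5.2 constructs a relaxation by subdivision, and Section 5.3 draws the consequences.

### 5.1 The Lower Bound

Only homogeneous copositive objective functions are needed. We state the theorem in a form that also covers approximations of the completely positive cone.

**Theorem 5.8** *There is an absolute constant $C_2$ with the following property. Let $k\ge2$ and $N\ge2$ be integers, let $n\ge32k$, and let $0\le\epsilon\le N^{-C_2kN}$. Suppose that a set $\mathcal Y$ of symmetric $n\times n$ matrices satisfies*

1. *$xx^T\in\mathcal Y$ whenever $x\ge0$ and $\sum_ix_i\le1$;*
2. *$g_L\ge-\epsilon\|g\|$ on $\mathcal Y$ for every copositive form $g$.*

*If $\mathcal Y$ has a semidefinite representation of size $m$, then*

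$$(5.20)\qquad m+1\ \ge\ \frac{N^{k-1}}{500k^2}.$$

*In particular, (5.20) holds for $m=m(n,\epsilon)$.*

**Proof** The last assertion follows by projecting an $\epsilon$-relaxation onto the $Y$-coordinates and using (2.5). For the main assertion, put $M=m+1$. We may assume $M\le N^k$.

*Parameters.* Choose a set $\Gamma\subseteq\{1,\ldots,N\}^k$ of vectors with the same coordinate sum and with $|\Gamma|\ge N^{k-1}/k$. Put

$$\mathcal I=\Gamma\times\Gamma,\qquad \theta=\frac1{5|\mathcal I|},\qquad Z=N^{20C_1k},\qquad C_2=160C_1 .$$

Let $r$, $\nu$ and $H$ be as in Section 3, and put $\gamma=\nu\theta$. Then $\epsilon\le Z^{-8N}$. Also

$$2^rM/\gamma\le16^kN^k\cdot1100kN^{4k}\le N^{20k},$$

so $Z$ is large enough for Theorem 4.7.

For $\alpha=(s,s')$ and $\beta=(t,t')$ in $\mathcal I$, define $\mu_i(\alpha)$, $\lambda_i(\beta)$ and $D_i(\alpha,\beta)=\mu_i(\alpha)\lambda_i(\beta)$ on the first chain by the following table.

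| coordinate $z_i$ | $\mu_i(\alpha)$ | $\lambda_i(\beta)$ | $D_i(\alpha,\beta)$ | $D_i\ge Z$ exactly when |
|---|---|---|---|---|
| $u_j$ | $Z^{3(N-s_j)+2}$ | $Z^{-3(N-t_j)-1}$ | $Z^{3(t_j-s_j)+1}$ | $t_j\ge s_j$ |
| $v_j$ | $Z^{3s_j-2}$ | $Z^{-3t_j}$ | $Z^{3(s_j-t_j)-2}$ | $t_j<s_j$ |

On the second chain, use $s',t'$ in place of $s,t$. We have $\mu_i\le Z^{3N}$ and $\lambda_i\le1/Z$. Moreover, $D_iD_{i'}=1/Z$ for every $\{i,i'\}\in\Pi$.

*The factorization.* For $a\in\Omega^r$, let $g_{\alpha,a}$ be the form (3.10) with the multipliers $\mu_i(\alpha)$. By Theorem 3.5 it is copositive, and $\|g_{\alpha,a}\|\le Z^{6N+1}$. Hence $(g_{\alpha,a})_L+1/Z$ is nonnegative on $\mathcal Y$.

For $b\in\mathbb S^r$, define a point $x=x_{\beta,b}$ by

$$x_{i0}=\lambda_i(\beta),\qquad x_{il}=\lambda_i(\beta)(1+b_{il})\quad(l=1,\ldots,7),$$

with all other coordinates zero. Then $x\ge0$, $w_i(x)=\lambda_ib_i$ and $V_{S_i}(x)\le11\lambda_i$. The coordinates of $x$ sum to at most $44k/Z\le1$, so $xx^T\in\mathcal Y$. With $z_i=D_i(\alpha,\beta)a_i^Tb_i$, we have

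$$0\ \le\ g_{\alpha,a}(x_{\beta,b})+\frac1Z-H(z)\ \le\ \frac{18\cdot2k\cdot121+1}{Z}\ \le\ \frac12Z^{-1/2}.$$

Lemma 2.1 expresses $g_{\alpha,a}(x_{\beta,b})+1/Z$ as $A(\alpha,a)\bullet B(\beta,b)$, with factors in $\mathcal S_+^M$. Replace each $a_i$ and $b_i$ by a fixed representative of its cube, chosen in $\Omega$ and in $\mathbb S$ respectively. Since $H(z)$ is uniformly continuous in $(a,b)$, sufficiently small cubes give step functions that satisfy (4.12).

*The flows.* To each $s,t\in\Gamma$ we associate a unit flow $(u,v)$.

- If $s=t$, let $u_j=1$ for all $j$, and let $v=0$.
- If $s\ne t$, then $t_j<s_j$ for some $j$, because the coordinate sums agree. For the first such $j$, let $u_1=\cdots=u_{j-1}=v_j=1$, and let all other entries be zero.

In both cases $\xi=1$ and all $\rho_j$ vanish. Also $u_k=1$ if $s=t$, and $u_k=0$ otherwise.

Let $z(\alpha,\beta)$ consist of the flows associated with $(s,t)$ and $(s',t')$. By the table, it is admissible for $(\alpha,\beta)$. By (3.8),

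$$H(z(\alpha,\beta))=\begin{cases}\nu(4+2\theta)&\text{if }\alpha=\beta,\\ 2\nu\theta&\text{if }\alpha\ne\beta.\end{cases}$$

The vector $z^*=z(\alpha,\alpha)$ does not depend on $\alpha$. Apply Theorem 4.7, and abbreviate $U_{\alpha\beta}(z(\alpha,\beta))$ to $U_{\alpha\beta}$. Then

$$(5.21)\qquad |U_{\alpha\beta}|^2\le\frac\nu{|\mathcal I|}\quad(\alpha\ne\beta),\qquad |U_{\alpha\alpha}|^2\le9\nu,\qquad \sum_\alpha|U_{\alpha\alpha}|^2\ge0.9\,\nu|\mathcal I| .$$

*The rank.* Let $W$ be the square matrix with $M\times M$ blocks

$$W_{\alpha\beta}=\nu^{-1}U_{\alpha\alpha}^TU_{\alpha\beta}\qquad(\alpha,\beta\in\mathcal I).$$

By (5.21), $\mathrm{tr}\,W\ge0.9|\mathcal I|$ and $|W|^2\le81|\mathcal I|+9|\mathcal I|$. Thus (2.7) gives

$$(5.22)\qquad \mathrm{rank}(W)\ge0.009\,|\Gamma|^2 .$$

On the other hand, (4.13) gives

$$W_{\alpha\beta}=\sum_{i=1}^{4k}c_i(\alpha,\beta)\,\big[\nu^{-1}U_{\alpha\alpha}^TE_i(\alpha)\big]\,C(\beta),\qquad c_i(\alpha,\beta)=\frac{z_i(\alpha,\beta)}{D_i(\alpha,\beta)}.$$

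Each $c_i$ depends only on $(s,t)$ or only on $(s',t')$. It is therefore a sum of $|\Gamma|$ products $\phi(\alpha)\psi(\beta)$. Each such product contributes to $W$ a matrix with $M$ columns times a matrix with $M$ rows. Hence

$$\mathrm{rank}(W)\le4k\,|\Gamma|\,M.$$

Comparison with (5.22) yields $M\ge|\Gamma|/(500k)$, and (5.20) follows. □

### 5.2 Subdividing the Box

The upper bound is elementary. We use intervals that shrink geometrically toward the boundary. This device is familiar in integer programming from Hayes and Larman [12]; see [3] for a recent use of parallelepiped covers in integer quadratic programming.

For a box $\mathcal B=\prod_i[p_i,q_i]$, let $\mathcal R_{\mathcal B}$ be the set defined by (1.3) and

$$(5.23)\qquad y_{ii}-(p_i+q_i)x_i+p_iq_i\le0,\qquad i=1,\ldots,n.$$

**Theorem 5.9** *For $n\ge1$ and $0<\epsilon<1$, the unit box can be divided into at most $(4+2\sqrt n\ln(\sqrt n/\epsilon))^n$ boxes $\mathcal B$ so that $\mathrm{conv}\bigcup_{\mathcal B}\mathcal R_{\mathcal B}$ is an $\epsilon$-relaxation. This relaxation has a semidefinite representation of size $2n+1$ times the number of boxes.*

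**Proof** Put $\delta=\epsilon/(2\sqrt n)$. Divide $[0,1/2]$ into $[0,\delta]$ and intervals $[p,q]$ with $q\le(1+2/\sqrt n)p$. Divide $[1/2,1]$ symmetrically. Since $\ln(1+2/\sqrt n)\ge1/\sqrt n$, at most $4+2\sqrt n\ln(\sqrt n/\epsilon)$ intervals are needed. Take all products of these intervals. The resulting convex hull contains $QP^C$.

Let $(x,Y)\in\mathcal R_{\mathcal B}$. In affine coordinates that send $\mathcal B$ to $[-1,1]^n$, the inequalities (5.23) say that every diagonal second moment is at most one. By Lemma 2.3, $(x,Y)$ is a convex combination of points $(\hat x,\hat x\hat x^T)$, where $\hat x$ lies in the box obtained by enlarging $\mathcal B$ about its center by the factor $\sqrt n$.

The enlargement of either end interval lies in $[-\epsilon/4,1+\epsilon/4]$. The enlargement of every other interval lies in $[0,1]$. Projecting $\hat x$ onto $[0,1]^n$ therefore changes each coordinate, and each product of two coordinates, by at most $\epsilon$. This proves the first assertion.

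For the representation, use for each box one positive semidefinite matrix of order $n+1$ and the $n$ homogenized inequalities (5.23). Require these matrices to sum to the matrix in (1.3). If one of them has upper left entry zero, the constraints force it to vanish. Hence the projection is exactly the stated convex hull. □

### 5.3 Consequences

**Corollary 5.10** *The bounds (1.4) hold for $n\ge64$ and $0<\epsilon\le1/10$. Moreover, for every $\Lambda>1$ there is $\Lambda'>0$ such that $m(n,2^{-\Lambda'n})\ge\Lambda^n$ for all large $n$.*

**Proof** The upper bound follows from Theorem 5.9. For the lower bound, put

$$c_0=\frac1{250C_2},\qquad k=\lfloor n/32\rfloor,\qquad N=\Big\lfloor\frac L{C_2k\ln L}\Big\rfloor .$$

If $c_0L\le n\ln L$, there is nothing to prove. Otherwise $2\le N\le L$, so $C_2kN\ln N\le L$ and Theorem 5.8 applies. It gives

$$m(n,\epsilon)\ge\frac{N^{k-1}}{1000k^2}\ge\Big(\frac N{4000}\Big)^{k-1}\ge\Big(\frac{c_0L}{n\ln L}\Big)^{k-1}.$$

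For the last assertion, apply Theorem 5.8 with the same $k$ and a fixed integer $N>\Lambda^{32}$. □

The lower bound can also be stated for integer data.

**Corollary 5.11** *Let $\mathcal R\supseteq QP^C$. Suppose that $\inf_{\mathcal R}f_L$ is within one of the optimal value of $(P)$ whenever the entries of $Q$ and $c$ are integers of absolute value at most $2^{n^2}$. Then every semidefinite representation of $\mathcal R$ has size $n^{\Omega(n)}$.*

**Proof** The objectives $\pm x_i$, $\pm x_i^2$ and $\pm2x_ix_j$ show that all coordinates lie in $[-1,2]$ on $\mathcal R$. Given $f$ with $\|f\|=1$, round the data of $2^{n^2}f$ to integers. This changes the objective by at most $n^2$ in the norm $\|\cdot\|$. Hence the gap for $2^{n^2}f$ is at most $1+3n^2$. By (2.5), $\mathcal R$ is an $\epsilon$-relaxation with $\epsilon=4n^22^{-n^2}$, and (1.4) applies. □

The lower bounds concern a single relaxation that serves all objective functions. They cover any fixed subdivision of the box with any semidefinite relaxations on its pieces. They do not bound the work of a branch and bound method that chooses its subdivision or its cuts after seeing $f$. The factor $32$ between the exponents in (1.4) remains open, and our argument gives no lower bound for $n<64$.
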